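# Sample-then-Select Guidance Beyond One Step: Sharp End-to-End Error in Diffusion and Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-then-select guidance proposes $K$ candidates at each step of a diffusion or flow model and resamples one according to its estimated value. For their TreeG algorithms, Guo, Yang, Yuan and Wang proved that a single step is accurate, either for Gaussian data with a linear objective or in $\ell_\infty$ on a finite space. We bound the total variation error of the entire $T$-step trajectory, for arbitrary data and non-differentiable objectives, under exact look-ahead. If the likelihood varies by a factor of at most $R$, the error is $O(R/K)$. The constant does not depend on $T$ or the dimension, and one look-ahead sample per candidate suffices. If the normalized likelihood is only bounded above by $B$, the error is $O((B/K)\log(eTK/B))$. If it only has a finite $p$-th moment, the error is $O((\log(eT)/K)^{1-1/p})$. Masked flow models attain all three rates, including the logarithms. When values change gradually, additional look-ahead samples reduce the required number of candidates from $R/\varepsilon$ to $\sqrt{\log R}/\varepsilon$.

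## 1 Introduction

Many objectives in molecule, sequence and music design can be evaluated but not differentiated. A common way to steer a pre-trained model toward such an objective is to draw several candidates at each step, score them by looking ahead to a clean sample, and keep one (Huang et al., 2024; Li et al., 2024). Guo et al. (2025) organized these methods into the TreeG framework. Its variant TreeG-SC branches on the next state, and TreeG-SD branches on the destination.

However, the guarantees for these two algorithms concern one transition. In the continuous case, Theorems 1 and 2 of Guo et al. assume Gaussian data and a linear objective. In the discrete case they assume $B_{\min}\le \exp(f_y)\le B_{\max}$ and measure error in $\ell_\infty$. With $R=B_{\max}/B_{\min}$, their analysis of TreeG-SC needs order $R^2\varepsilon^{-2}\log|\mathcal X|$ candidates, as many look-ahead samples per candidate, and a timestep $O(\varepsilon)$. Passing directly to total variation for the output would cost further factors of $|\mathcal X|$ and $T$. We determine the worst-case error of the output itself.

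**For likelihoods bounded on both sides, the error does not grow with the number of steps.** It is classical that one resampling step has bias $O(1/K)$ after averaging over the candidates, so adding the steps gives $O(T/K)$. We show that the error of a step is a mixture of increments of bounded submartingales. Their squared increments have a bounded total, whatever the value of $T$.

**For other likelihoods, the number of steps costs exactly a logarithm.** Let $W$ be the likelihood normalized to have mean one. The following branch-out sizes give trajectory error at most $\varepsilon$.

| Assumption | Branch-out size $K$, up to a constant |
|---|---|
| $\sup W/\inf W\le R$ | $R/\varepsilon$ |
| $W\le B$ (hard constraints allowed) | $(B/\varepsilon)\log(eT/\varepsilon)$ |
| $\lVert W\rVert_p\le\rho$, for a fixed $p>1$ | $(\rho/\varepsilon)^{p/(p-1)}\log(eT)$ |

**Contributions.**

- We prove these bounds for TreeG-SC and TreeG-SD, with no condition on the data, dimension, timestep or smoothness (Secs. 5.1 and 5.2).
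- We separate the roles of the branch-out size $K$ and the Monte Carlo size $N$. When values change by a bounded factor per step, the error is $O(\sqrt{\log R}/K+R/(KN))$ (Sec. 5.1).
- We give matching lower bounds for the three rows of the table (Sec. 5.3).

## 2 Related Work

**Derivative-Free Guidance.** The loop studied here underlies SVDD (Li et al., 2024), TreeG (Guo et al., 2025) and D-DOIT (Wu et al., 2026). For a related method that estimates a drift from $M$ rollouts per step, Zhu et al. (2026) prove an end-to-end total variation bound. It assumes a Lipschitz score, and its Monte Carlo term is $M^{-1/12}$ up to logarithms.

**Monte Carlo Drifts.** With $M$ posterior samples per step and regularity assumptions, Potaptchik et al. (2026) obtain KL error $O(1/T+1/M)$, which gives $M^{-1/2}$ in total variation. The closest rate to ours is that of Wang and Zhang (2026). For the Schrödinger–Föllmer sampler with step size $h$, under smoothness conditions, they prove total variation error $O(h|\ln h|+1/M)$. These are different algorithms, designed for Euclidean spaces. Our bounds need no regularity, hold on any state space, and have sharp dependence on the likelihood.

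**Resampling and Particle Methods.** The $O(1/K)$ bias of a single resampling step is known (Agapiou et al., 2017; Deligiannidis et al., 2024). For sequential Monte Carlo with $n$ particles and exact values, Golowich et al. (2026) prove error $T\sqrt{C_{\rm act}/n}$, where $C_{\rm act}$ bounds the one-step value ratio. They show that $\Omega(\sqrt T)$ particles can be necessary, and they remove this dependence by adding rejection sampling. We obtain horizon-free bounds for plain resampling, even when each value is estimated from one sample.

## 3 Preliminaries

**Notations.** We index steps by $t=0,\dots,T$, so $X_T$ is the clean sample. We write $\mathcal F_t=\sigma(X_0,\dots,X_t)$ and $\mathrm{TV}(\mu,\mu')=\sup_E|\mu(E)-\mu'(E)|$. The letters $c,C$ denote positive absolute constants that may change between lines. A subscript indicates dependence on a parameter.

### 3.1 Diffusion and Flow Models

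The pre-trained sampler is a Markov chain $X_0,\dots,X_T$ on standard Borel spaces, with kernels $P_t$ and path law $P$. We take $X_0$ to be deterministic. Initial noise that is independent of $X_T$ can be conditioned on. Otherwise, drawing it counts as one more guided step.

One example is the *masked flow model* with exact transitions. Draw a sequence from the data distribution and give each token an independent uniform reveal time in $\{1,\dots,T\}$. The state $X_t$ shows the tokens revealed by time $t$.

### 3.2 Objective

Let $f_y$ be measurable with values in $[-\infty,\infty)$, and suppose $0<\mathbb E_P\exp(f_y(X_T))<\infty$. Define
$$
w(x)=\frac{\exp(f_y(x))}{\mathbb E_P\exp(f_y(X_T))},\qquad W=w(X_T),\qquad h_t=h_t(X_t)=\mathbb E_P[W\mid\mathcal F_t].
$$
The target is the path law $dQ=W\,dP$, under which $X_T$ has law $p(x\mid y)\propto p(x)\exp(f_y(x))$. Its kernels are the conditional transitions given by Doob's transform,
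$$
Q_t(dx'\mid x)=\frac{h_{t+1}(x')}{h_t(x)}P_t(dx'\mid x).
$$

We assume *exact look-ahead*: from any state, we can draw $X_T$ from its conditional law under $P$. Guo et al. use their perfect-model assumption in this way in their discrete proofs. For an imperfect model, rolling out the sampler gives exact look-ahead, and $p$ is then the model's own output law.

## 4 The Sample-then-Select Framework

As in the theorems of Guo et al., there is one active path and selection is by resampling. Fix $K\ge2$. At step $t$, from state $x$:

1. **Propose** $K$ independent pairs $(Y^k,V^k)$, each a next state with a value.
2. **Select** $X_{t+1}=Y^k$ with probability $V^k/\sum_jV^j$. If all values vanish, select uniformly.

**TreeG-SC** draws $Y^k\sim P_t(\cdot\mid x)$ and lets $V^k$ be the average of $w$ over $N$ independent look-aheads from $Y^k$. We allow $N=\infty$, meaning $V^k=h_{t+1}(Y^k)$.

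**TreeG-SD** draws a look-ahead $\hat X^k$ from $x$ and sets $V^k=w(\hat X^k)$. It draws $Y^k$ from the bridge $P(X_{t+1}\in\cdot\mid X_t=x,X_T=\hat X^k)$.

Neither algorithm needs the normalizing constant in $w$. Let $\hat Q$ be the law of the generated path, including all randomness of the candidates, and set
$$
\mathrm{Err}=\mathrm{TV}(\hat Q,Q).
$$
This also bounds the distance between the law of the output and $p(\cdot\mid y)$.

## 5 End-to-End Guarantees

### 5.1 Sample-then-Select on Current States

Our main result is the following (proof in App. B.1).

**Theorem 1.** *For every chain, every $T\ge1$, every $K\ge 2$ and every $N\in\{1,2,\dots,\infty\}$, TreeG-SC satisfies the following bounds.*

**(a, Two-Sided)** *If $B/R\le W\le B$ and $K\ge R$, then*
$$
\mathrm{Err}\le C\,\frac BK\log\frac{eR}{B}\le C\,\frac RK .
$$

**(b, Bounded Above)** *If $W\le B$ and $K\ge B$, then*
$$
\mathrm{Err}\le C\,\frac BK\log\frac{eTK}{B}.
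$$

**(c, Unbounded)** *If $(\mathbb E_PW^p)^{1/p}\le\rho$ for some $p\in(1,\infty)$, then*
$$
\mathrm{Err}\le C_p\,\rho\left(\frac{\log(eT)}{K}\right)^{1-1/p}.
$$

Part (a) uses the likelihood assumption of Guo et al. It needs $O(R/\varepsilon)$ objective evaluations per step to control the whole trajectory. Their one-step bound uses order $R^4\varepsilon^{-4}\log^2|\mathcal X|$ evaluations.

Adding a constant to the values removes $T$ from part (b) (proof in App. B.1).

**Corollary 1.** *Suppose $W\le B\le K$. If $B/(K-1)$ is added to every value before selection, the error with respect to the original target is at most $C(B/K)\log(eK/B)$.*

In unnormalized terms, one adds $B_{\max}/(K-1)$ to $\exp(f_y)$.

Each candidate requires a model call, and objective evaluations can be much cheaper. The next theorem shows when a large $N$ permits a small $K$ (proof in App. B.2). Put
$$
u_t=h_{t+1}/h_t,\qquad I=\sum_{t<T}\mathbb E_Q(u_t-1)^2 .
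$$

**Theorem 2.** *Suppose $W>0$ and $\mathbb E_P[u_t^{-3}\mid\mathcal F_t]\le\Lambda^3$ for every $t$. Then TreeG-SC satisfies the following bounds.*

**(a, Exact Values)** *If $N=\infty$, then $\mathrm{Err}\le C\Lambda^3\sqrt I/K$.*

**(b, Monte Carlo Values)** *If $B/R\le W\le B$, then*
$$
\mathrm{Err}\le C\Lambda^3\left(\frac{\sqrt I}{K}+\frac{R}{KN}\right).
$$

*If also $u_t\le\Lambda$ for every $t$, then $I\le2\Lambda^2\,\mathrm{KL}(Q\|P)$.*

In case (b), $\mathrm{KL}(Q\|P)\le\log R$. So when values change by at most a constant factor per step, it suffices to have $K\gtrsim\sqrt{\log R}/\varepsilon$ and $KN\gtrsim R/\varepsilon$.

Part (a) covers the continuous setting of Guo et al. with their own plug-in value function (proof in App. B.2).

**Corollary 2.** *Let the data be $\mathcal N(\mu,\mathrm{Id})$ and let $f_y(x)=g^\top x$. Use the exact reverse chain for a noise schedule $0=\bar\alpha_0<\dots<\bar\alpha_T=1$ with $\|g\|^2(\bar\alpha_{t+1}-\bar\alpha_t)\le1$. If each candidate is scored by $\exp(f_y)$ at its posterior mean, then $\mathrm{Err}\le C\|g\|/K$.*

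### 5.2 Sample-then-Select on Destination States

Under exact look-ahead, the two ways of branching are related as follows (proof in App. B.3).

**Lemma 1.** *TreeG-SD has the same path law as TreeG-SC with $N=1$.*

**Corollary 3.** *Theorem 1 and Corollary 1 hold for TreeG-SD.*

For the Gaussian data above, the destination proposal of Guo et al. is exact when its variance is $1-\bar\alpha_t$. Theorem 1(c) then applies for every $p$, with $\rho=e^{(p-1)\|g\|^2/2}$.

### 5.3 Matching Lower Bounds

The rates in Theorem 1 are attained even if only the final sample is observed (proof in App. B.4).

**Theorem 3.** *There are absolute constants $c>0$ and $T_0$ with the following property. In each case below, some masked flow model and some objective satisfy the corresponding assumption of Theorem 1, and the output law of TreeG-SC is at least the stated total variation distance from $p(\cdot\mid y)$.*

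**(a, Two-Sided)** *For $4\le 2B\le R\le K$, any $T$ and any $N$:*
$$
c\,\frac BK\min\Big\{T,\log\frac RB\Big\}.
$$

**(b, Bounded Above)** *For $4\le2B\le K$, $T\ge\max\{T_0,\log(K/B)\}$ and $N=1$:*
$$
c\min\Big\{1,\frac BK\log\frac{eTK}B\Big\}.
$$

**(c, Unbounded)** *For $p>1$, $\rho\ge4$, $K\ge2$, $T\ge T_0$ and $N=1$:*
$$
c\min\Big\{1,\rho\Big(\frac{\log (eT)}K\Big)^{1-1/p}\Big\}.
$$

*All three bounds also hold for TreeG-SD.*

Taking $B=R/2$ in (a) gives $cR/K$ for every $T$.

**Remark.** Theorem 2(b) of Guo et al. states that $K=\Theta(\varepsilon^{-2/D}\log(|\mathcal X|/\delta))$ suffices in dimension $D$. This cannot hold for $D\ge3$. With $\delta=\varepsilon$, averaging over the candidates would give $\ell_\infty$ error $o(1/K)$. For $T=1$, the ladder in App. B.4 has three outcomes and $\ell_\infty$ error at least $c/K$. These outcomes can be written as sequences of any length $D$ that differ in one coordinate.

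## 6 Conclusion

We extended the one-step guarantees for TreeG-SC and TreeG-SD to whole trajectories and arbitrary data, and found the worst-case error for three classes of objectives. The error is uniform in the horizon when the likelihood is bounded on both sides. Under an upper bound or a moment bound alone, a logarithm of the horizon is necessary and sufficient for these algorithms.

## Appendix A. Limitations

Exact look-ahead is needed in our proofs. Products of posterior marginals and posterior-mean plug-ins are exact only in special cases, such as Corollary 2, and we do not bound their bias. We do not treat ranking or several active paths. Theorem 3 concerns these particular algorithms: when $B$ is known, rejection sampling is exact and uses $B$ clean samples on average. We do not claim that Theorem 2 is sharp.

## Appendix B. Omitted Proofs in Section 5

We use two standard inequalities.

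- **Davis (1970).** There is an absolute constant $C_D$ such that every martingale with $M_0=0$ satisfies
$$
C_D^{-1}\,\mathbb E[M]^{1/2}\le\mathbb E\max_t|M_t|\le C_D\,\mathbb E[M]^{1/2},\qquad [M]^{1/2}=\Big(\sum_t(M_{t+1}-M_t)^2\Big)^{1/2}.
$$
- **Chernoff.** If a sum of independent variables in $[0,\theta]$ has mean $\mu$, it is at most $\mu/2$ with probability at most $e^{-\mu/(8\theta)}$.

Lemmas 2–5 are stated and proved in App. B.5.

### B.1 Proof of Theorem 1

Take $\alpha=1$ in cases (a) and (b), and $\alpha=\min\{1,p-1\}$ in case (c). Define
$$
\nu_t=\mathbb E_Q[W^\alpha\mid\mathcal F_t]^{1/\alpha},\qquad \nu^*=\max_{t\le T}\nu_t,\qquad h_*=\min_{t<T}h_t,\qquad \Xi=\nu^*/h_* .
$$
These are positive and finite $Q$-almost surely. If $\sigma$ is the first $t<T$ with $h_t\le z$, then
$$
Q(h_*\le z)=\mathbb E_P[h_\sigma;\ \sigma<\infty]\le z. \tag{1}
$$

**Step 1: The law of one step.** Fix the state at time $t$, and let $S=V^2+\dots+V^K$, where superscripts index candidates. By symmetry, the kernel of the algorithm has the usual resampling form (see, e.g., Verdun et al., 2025, Lemma 1):
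$$
\hat P_t(dx')=\mathbb E[\psi(V^1)\mid Y^1=x']\,P_t(dx'),\qquad \psi(v)=K\,\mathbb E\frac v{v+S}, \tag{2}
$$
with the convention $0/0=1/K$.

For a threshold $m\ge0$ chosen below, put $\tilde S=\max\{S,m\}$, which will always be positive. Define
$$
\tilde\psi(v)=K\,\mathbb E\frac v{v+\tilde S},\qquad a_t=1-\mathbb E\tilde\psi(V^1),\qquad
\tilde P_t(dx')=\frac{\mathbb E[\tilde\psi(V^1)\mid Y^1=x']}{1-a_t}P_t(dx').
$$
Since $\tilde\psi\le\psi$, we have $\hat P_t\ge(1-a_t)\tilde P_t$, so $\mathrm{TV}(\hat P_t,\tilde P_t)\le a_t$. Also,
$$
a_t\le K\,\mathbb E\Big[\frac{V^1}{V^1+S};\ S<m\Big]=\Pr(\text{the unselected values sum to less than }m). \tag{3}
$$

**Step 2: Choice of the threshold.** We choose $m$ and a stopping time $\tau$ so that, at every step $t<\tau$,
$$
a_t\le\tfrac14,\qquad \mathbb E(Kh_t/\tilde S)^3\le C. \tag{4}
$$
The expectation here is over the candidates. Let $\tilde Q$ be the path law that uses $\tilde P_t$ for $t<\tau$ and $Q_t$ afterwards. Because $\tilde\psi(0)=0$, we have $\tilde P_t\ll Q_t$ and $\tilde Q\ll Q$.

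In case (a), take $m=0$ and $\tau=\infty$. Then $a_t=0$ and $\tilde Q=\hat Q$. The values lie in $[B/R,B]$ and have mean $h_t$. Since $K-1\ge K/2\ge R/2$, Lemma 4 gives (4).

In cases (b) and (c), take $m=Kh_t/12$. The moment bound in (4) is then immediate. Put
$$
\theta_t=2^{1/\alpha}\nu_t,\qquad r_t=\frac{Kh_t}{48\,\theta_t},\qquad \ell=\log(8T),\qquad\tau=\inf\{t<T:r_t<\ell\}.
$$
Markov's inequality gives $Q(W>\theta_t\mid\mathcal F_t)\le1/2$. By concavity of $v\mapsto\min\{v,\theta_t\}$,
$$
\mathbb E\min\{V^1,\theta_t\}\ge\mathbb E_P[W\mathbf 1_{W\le\theta_t}\mid\mathcal F_t]=h_t\,Q(W\le\theta_t\mid\mathcal F_t)\ge h_t/2 .
$$
Fix two disjoint groups of $\lfloor K/2\rfloor\ge K/3$ candidates. By Chernoff's inequality for the truncated values, each group has total value below $m$ with probability at most $e^{-r_t}$. The unselected candidates contain one whole group, so (3) gives $a_t\le2e^{-r_t}$. The function $r^2e^{-r}$ decreases for $r\ge2$, and $\ell\ge2$. Hence
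$$
a_t\le\frac1{4T}\Big(\frac\ell{r_t}\Big)^2\le\frac1{4T}\qquad(t<\tau),
$$
which proves (4). These bounds also give
$$
H:=\mathbf 1_{\tau<\infty}+\sum_{t<\tau\wedge T}a_t\le2\Theta,\qquad \Theta:=\min\Big\{1,\Big(\frac{48\cdot2^{1/\alpha}\,\ell\,\Xi}K\Big)^2\Big\}.
$$
Coupling $\hat Q$ and $\tilde Q$ maximally, one step at a time, shows that $\mathrm{TV}(\hat Q,\tilde Q)\le\mathbb E_{\tilde Q}H$. Since $0\le H\le2$,
$$
\mathrm{Err}\le3\,\mathrm{TV}(\tilde Q,Q)+2\,\mathbb E_Q\Theta . \tag{5}
$$

**Step 3: A family of submartingales.** For $\lambda>0$, the Laplace transform of the value assigned to the state $X_t$ is
$$
\varphi_t(\lambda)=\mathbb E_P[e^{-\lambda W/N}\mid\mathcal F_t]^N,
$$
or $e^{-\lambda h_t}$ when $N=\infty$. In either case it is a convex function of a $P$-martingale, so it is a $P$-submartingale. On $\{h_t>0\}$, define
$$
G_t(\lambda)=\frac{\varphi_t(\lambda)-1+\lambda h_t}{\lambda h_t}\in[0,1].
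$$
The numerator is a $P$-submartingale that vanishes on $\{h_t=0\}$. Therefore
$$
\mathbb E_Q[G_{t+1}(\lambda)\mid\mathcal F_t]=\frac{\mathbb E_P[\varphi_{t+1}(\lambda)-1+\lambda h_{t+1}\mid\mathcal F_t]}{\lambda h_t}\ge G_t(\lambda).
$$
Thus $G(\lambda)$ is a $Q$-submartingale for every $N$. At the last step $\varphi_T(\lambda)=e^{-\lambda W}$, so $G_T(\lambda)\le\min\{1,\lambda W\}\le(\lambda W)^\alpha$. Consequently,
$$
G_t(\lambda)\le\min\{1,(\lambda\nu_t)^\alpha\}. \tag{6}
$$
Write $d_{t+1}(\lambda)=G_{t+1}(\lambda)-\mathbb E_Q[G_{t+1}(\lambda)\mid\mathcal F_t]$.

**Step 4: The error of a step is a mixture of these increments.** We use the classical identity
$$
\frac v{v+s}=\int_0^\infty(1-e^{-\lambda v})\,se^{-\lambda s}\,d\lambda\qquad(v\ge0,\ s>0).
$$
Together with $1-\varphi_{t+1}=\lambda h_{t+1}(1-G_{t+1})$ and Tonelli's theorem, it gives, for $t<\tau$,
$$
\frac{d\tilde P_t}{dQ_t}(X_{t+1})=\int_0^\infty k_t(\lambda)\big(1-G_{t+1}(\lambda)\big)\frac{d\lambda}\lambda,\qquad
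k_t(\lambda)=\frac{Kh_t}{1-a_t}\,\mathbb E\big[\lambda^2\tilde Se^{-\lambda\tilde S}\big]. \tag{7}
$$
The function $k_t$ is $\mathcal F_t$-measurable, and $\int k_t\,d\lambda/\lambda=\mathbb E[Kh_t/\tilde S]/(1-a_t)$ is finite.

Let $1+\xi_{t+1}$ be the density in (7) when $t<\tau$, and let $\xi_{t+1}=0$ otherwise. This density has conditional $Q$-mean one. Subtracting the conditional mean from (7) gives
$$
\xi_{t+1}=-\mathbf 1_{t<\tau}\int_0^\infty k_t(\lambda)\,d_{t+1}(\lambda)\,\frac{d\lambda}\lambda . \tag{8}
$$
Let $\omega(z)=\min\{1,z^{-2}\}$. Using $z^2e^{-z}\le1$, $z^4e^{-z}\le5$ and then (4),
$$
k_t(\lambda)\le\frac5{1-a_t}\min\Big\{\mathbb E\frac{Kh_t}{\tilde S},\ \frac{\mathbb E(Kh_t/\tilde S)^3}{(\lambda Kh_t)^2}\Big\}\le C\,\omega(\lambda Kh_t). \tag{9}
$$

**Step 5: Summing over the trajectory.** We have $d\tilde Q/dQ=\prod_t(1+\xi_{t+1})$. Apply Lemma 2, then Minkowski's integral inequality with (8) and (9), and then Lemma 3 with (6):
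$$
\begin{aligned}
\mathrm{TV}(\tilde Q,Q)&\le C\,\mathbb E_Q\Big(\sum_{t<T}\xi_{t+1}^2\Big)^{1/2}\\
&\le C\int_0^\infty\mathbb E_Q\Big(\sum_{t<T}\omega(\lambda Kh_t)^2\,d_{t+1}(\lambda)^2\Big)^{1/2}\frac{d\lambda}\lambda\\
&\le C\,\mathbb E_Q\int_0^\infty\omega(\lambda Kh_*)\min\{1,(\lambda\nu^*)^\alpha\}\frac{d\lambda}\lambda .
\end{aligned}
$$
With $x=\Xi/K$, the last integral is $\int_0^\infty\omega(z)\min\{1,(zx)^\alpha\}\,dz/z$. It is at most $2x^\alpha/\alpha$ if $x\le1$, and it equals $1/\alpha+\log x+1/2$ if $x>1$. Hence
$$
\mathrm{TV}(\tilde Q,Q)\le C_\alpha\,\mathbb E_Q\log\big(1+(\Xi/K)^\alpha\big). \tag{10}
$$

**Proof of (a).** Here $\tilde Q=\hat Q$, $\nu^*\le B$ and $h_*\ge B/R$. Also $B\le R$, because $\mathbb E_PW=1$. By (10) and (1),
$$
\mathrm{Err}\le\frac{CB}K\,\mathbb E_Q\frac1{h_*}\le\frac{CB}K\int_0^{R/B}\min\{1,1/s\}\,ds=\frac{CB}K\log\frac{eR}B .
$$
The second inequality in (a) follows from $\log(ex)\le x$.

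**Proof of (b).** Since $\nu^*\le B$, (1) gives $Q(\Xi>s)\le B/s$. Therefore
$$
\mathbb E_Q\log(1+\Xi/K)\le\int_0^\infty\frac{\min\{1,B/s\}}{K+s}\,ds\le\frac BK\Big(1+\log\Big(1+\frac KB\Big)\Big),
$$
$$
\mathbb E_Q\Theta=\int_0^12z\,Q(96\,\ell\,\Xi/K>z)\,dz\le\frac{192\,\ell B}K .
$$
Substitute these into (10) and (5).

**Proof of (c).** Let $\beta=1-1/p$, so that $0<\beta<\alpha$. By Jensen's inequality, $\nu_t^{p-1}\le\mathbb E_Q[W^{p-1}\mid\mathcal F_t]$. The right side is a $Q$-martingale with mean $\mathbb E_PW^p\le\rho^p$. Doob's maximal inequality and (1) give, for $v=\rho s^{1/p}$,
$$
Q(\Xi>s)\le Q(\nu^*>v)+Q(h_*<v/s)\le\rho^pv^{1-p}+v/s=2\rho s^{-\beta}.
$$
It follows that
$$
\mathbb E_Q\log\big(1+(\Xi/K)^\alpha\big)\le2\rho K^{-\beta}\int_0^\infty\frac{\alpha z^{\alpha-1-\beta}}{1+z^\alpha}\,dz\le C_p\,\rho K^{-\beta}.
$$
The integral converges because $0<\beta<\alpha$. Integrating the same tail bound as in (b) gives $\mathbb E_Q\Theta\le C_p\,\rho(\ell/K)^\beta$. Substitute into (10) and (5). ∎

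**Proof of Corollary 1.** Let $\eta=B/(K-1)$. The modified algorithm is TreeG-SC for the weight $W'=(W+\eta)/(1+\eta)$. This weight lies in $[B'/K,B']$, where $B'=(B+\eta)/(1+\eta)\le B$. Apply Theorem 1(a) with $R=K$, and note that $x\log(eK/x)$ increases on $(0,K]$. The two targets differ in total variation by $\frac12\mathbb E_P|W-W'|\le\eta\le2B/K$. ∎

### B.2 Proof of Theorem 2

Jensen's inequality gives $\Lambda\ge1$. In case (b) we may therefore assume $KN\ge R$, since otherwise the bound is trivial. We use Steps 1, 3 and 4 above with $m=0$ and $\tau=\infty$, so that $a_t=0$ and $\tilde Q=\hat Q$.

Fix the state at time $t$, and let $\bar h$ be the average of $h_{t+1}(Y^k)$ over $k=2,\dots,K$. By convexity, $\mathbb E(h_t/\bar h)^3\le\Lambda^3$. If $N=\infty$, then $S=(K-1)\bar h$. If $N$ is finite, condition on the candidates. Then $S/(K-1)$ has mean $\bar h$ and is an average of $(K-1)N\ge R/2$ independent variables in $[B/R,B]$, so Lemma 4 applies. In both cases, using the first inequality in (9),
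$$
\mathbb E(Kh_t/S)^3\le C\Lambda^3,\qquad k_t(\lambda)\le C\Lambda^3\omega(\lambda Kh_t). \tag{11}
$$

For finite $N$, define the $Q$-martingale
$$
e_t(\lambda)=\mathbb E_Q\Big[\frac{1-e^{-\lambda W/N}}{\lambda W/N}\,\Big|\,\mathcal F_t\Big]\in[0,1].
$$
Then $\mathbb E_P[e^{-\lambda W/N}\mid\mathcal F_t]=1-\lambda h_te_t/N$, and hence
$$
1-G_t(\lambda)=\int_0^{e_t(\lambda)}(1-\lambda h_tr/N)_+^{N-1}\,dr .
$$
For $N=1$, read the integrand as $1$. For $N=\infty$, the identity holds with $e_t=1$ and integrand $e^{-\lambda h_tr}$. In every case the integrand lies in $[0,1]$ and is $\lambda r$-Lipschitz in $h_t$. So
$$
|G_{t+1}(\lambda)-G_t(\lambda)|\le\tfrac\lambda2|h_{t+1}-h_t|+|e_{t+1}(\lambda)-e_t(\lambda)| .
$$

By (8), $\xi_{t+1}$ is the conditionally centered version of $\zeta_{t+1}=\int k_t\,(G_t-G_{t+1})\,d\lambda/\lambda$. Thus $\mathbb E_Q\xi_{t+1}^2\le\mathbb E_Q\zeta_{t+1}^2$. Since $\int k_t\,d\lambda=2Kh_t\,\mathbb ES^{-2}$, (11) gives
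$$
|\zeta_{t+1}|\le C\Lambda^3\Big(\frac{|u_t-1|}K+\int_0^\infty\omega(\lambda Kh_t)\,|e_{t+1}(\lambda)-e_t(\lambda)|\,\frac{d\lambda}\lambda\Big).
$$
In case (a) the integral vanishes, and Lemma 2 with the Cauchy–Schwarz inequality proves the claim.

In case (b), $h_t\ge B/R$ and $0\le1-e_t\le\lambda B/N$. Orthogonality of martingale increments gives $\sum_t\mathbb E_Q(e_{t+1}-e_t)^2\le(\lambda B/N)^2$. By Minkowski's inequality,
$$
\Big(\sum_t\mathbb E_Q\xi_{t+1}^2\Big)^{1/2}\le C\Lambda^3\Big(\frac{\sqrt I}K+\frac BN\int_0^\infty\omega(\lambda KB/R)\,d\lambda\Big)=C\Lambda^3\Big(\frac{\sqrt I}K+\frac{2R}{KN}\Big).
$$
Lemma 2 again proves the claim.

Finally, $(u-1)^2\le2\Lambda(u\log u-u+1)$ on $(0,\Lambda]$. If $u_t\le\Lambda$, then
$$
\mathbb E_Q[(u_t-1)^2\mid\mathcal F_t]=\mathbb E_P[u_t(u_t-1)^2\mid\mathcal F_t]\le2\Lambda^2\,\mathbb E_Q[\log u_t\mid\mathcal F_t].
$$
Summing gives $I\le2\Lambda^2\,\mathbb E_Q\log W=2\Lambda^2\,\mathrm{KL}(Q\|P)$. ∎

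**Proof of Corollary 2.** Given $X_t$, the clean sample has law $\mathcal N(m_t,(1-\bar\alpha_t)\mathrm{Id})$, where $m_t=(1-\bar\alpha_t)\mu+\sqrt{\bar\alpha_t}X_t$. So $h_t$ is a deterministic multiple of $\exp(g^\top m_t)$, and the plug-in rule is the case $N=\infty$.

The process $m_t$ is a Gaussian martingale whose increments have covariance $(\bar\alpha_{t+1}-\bar\alpha_t)\mathrm{Id}$. Under $P$, given $\mathcal F_t$, we therefore have $\log u_t\sim\mathcal N(-s_t/2,s_t)$ with $s_t=\|g\|^2(\bar\alpha_{t+1}-\bar\alpha_t)\le1$. Hence
$$
\mathbb E_P[u_t^{-3}\mid\mathcal F_t]=e^{6s_t}\le e^6,\qquad \mathbb E_Q(u_t-1)^2=e^{3s_t}-2e^{s_t}+1\le Cs_t .
$$
Thus $I\le C\|g\|^2$, and Theorem 2(a) applies. ∎

### B.3 Proof of Lemma 1

In TreeG-SD, the pair $(Y^k,\hat X^k)$ has the law of $(X_{t+1},X_T)$ given $X_t=x$. By the Markov property, so does the pair formed by a TreeG-SC candidate and its single look-ahead. The pairs $(Y^k,V^k)$ thus have the same law in both algorithms, and the selection rules agree. Corollary 3 follows at once. ∎

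### B.4 Proof of Theorem 3

We construct two finite chains, using unnormalized weights. Lemma 5, applied to their histories, turns each into a masked flow model and loses an arbitrarily small amount in total variation. Lemma 1 transfers the bounds to TreeG-SD.

**Proof of (a): a ladder.** Set
$$
J=\min\{T,\lfloor\log_2(R/B)\rfloor\},\qquad \eta_j=\frac{2^{-j}}B,\qquad\pi_j=\frac{\eta_j}{3-2\eta_j}\in\Big[\frac{\eta_j}3,\frac{\eta_j}2\Big].
$$
The chain starts at level $0$. From level $j<J$, it moves to each of two absorbing states $\mathsf a,\mathsf b$ with probability $\pi_j$, and otherwise to level $j+1$. Level $J$ is also absorbing. The weights of $\mathsf a$, $\mathsf b$ and level $J$ are $1$, $1/2$ and $\eta_J\ge1/R$.

Since $\frac32\pi_j+(1-2\pi_j)\eta_{j+1}=\eta_j$, the expected weight from level $j$ is $\eta_j$. Thus $W$ is $B$ times the weight, and $B/R\le W\le B$. Under the target, $Q(X_T=\mathsf a)=2Q(X_T=\mathsf b)$.

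At level $j$, all values are at most $1$ and $\mathbb ES\le K\eta_j$. Jensen's inequality in (2) gives $\psi(v)\ge Kv/(1+K\eta_j)$. So the algorithm moves to level $j+1$ with probability at least
$$
(1-\eta_j)\frac{K\eta_j/2}{1+K\eta_j}\ge\frac12\exp\Big(-2\eta_j-\frac1{K\eta_j}\Big).
$$
We have $\sum_{j<J}\eta_j\le1$ and $\sum_{j<J}1/(K\eta_j)\le1$. The algorithm therefore reaches level $j$ with probability at least $e^{-3}2^{-j}$.

At level $j<J$, twice the probability of moving to $\mathsf b$, minus the probability of moving to $\mathsf a$, equals
$$
\pi_jK\,\mathbb E\Big[\frac1{1/2+S}-\frac1{1+S}\Big]\ge\frac{\pi_jK}{2(1+K\eta_j)^2}\ge\frac1{24K\eta_j}=\frac{2^jB}{24K}.
$$
Here we used Jensen's inequality and $K\eta_j\ge1$. Summing over the levels gives
$$
2\hat Q(X_T=\mathsf b)-\hat Q(X_T=\mathsf a)\ge\frac{JB}{24e^3K}.
$$
The same quantity vanishes under $Q$. The total variation distance is therefore at least $JB/(72e^3K)$, for every $N$.

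**Proof of (b) and (c): a trap.** Let $n=T-2$ and $\pi=\min\{1/2,(\log n)/(8K)\}$. Then
$$
q:=(1-\pi)^K\ge e^{-2\pi K}\ge n^{-1/4}.
$$
Fix $v\in[1,1/(2\pi)]$. With probability $1/2$, the first step enters an absorbing state of weight $1$. Otherwise it enters the *trap*. There the next $n$ steps reveal independent fair bits $Z_1,\dots,Z_n$, and the last step reveals an independent coin with success probability $\pi$. The state records all outcomes. The weight is
$$
v\ \text{ on success},\qquad \eta\,(9K)^{U}\ \text{ on failure},\qquad U=\sum_{i=1}^n2^{n-i}Z_i .
$$
We let $\eta\downarrow0$ with all other parameters fixed, and $o(1)$ refers to this limit.

For small $\eta$, the mean weight lies in $[1/2,1]$, so $Q(\text{trap})\ge v\pi/2$. Under $Q$, given the trap, the bits are within $o(1)$ of uniform in total variation.

Consider the step at which the algorithm chooses $Z_i$, given any past in the trap. There are two cases.

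- With probability $q$, all $K$ look-aheads fail. Some candidate then has $Z_i=1$ with probability at least $3/4$. Its weight is at least $9K$ times that of any candidate with $Z_i=0$. So the selected bit is $1$ with probability at least $\frac34\cdot\frac9{10}>\frac23$.
- Otherwise, up to an error $o(1)$, selection is uniform among the successful candidates. The selected bit is then fair.

For small $\eta$, each bit is thus $1$ with conditional probability at least $1/2+q/12$.

Let $E$ be the event that at least $n/2+nq/24$ bits equal $1$. By stochastic domination and Hoeffding's inequality,
$$
\hat Q(E^c\mid\text{trap})\le e^{-\sqrt n/288},\qquad Q(E\mid\text{trap})\le e^{-\sqrt n/288}+o(1).
$$
Both are at most $1/8$ when $T\ge T_0$ and $\eta$ is small. If $\hat Q(\text{trap})\ge Q(\text{trap})$, compare the two laws on $\text{trap}\cap E$. Otherwise compare them on $\text{trap}\cap E^c$. In either case the output laws differ in total variation by at least
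$$
\tfrac34\,Q(\text{trap})\ge\tfrac38\,v\pi. \tag{12}
$$

For (b), take $v=\min\{B/2,1/(2\pi)\}$. Then $W\le2v\le B$, and (12) is at least $c\min\{1,B\log(T)/K\}$. Part (a) with $R=K$ gives another admissible example, with error at least $c(B/K)\log(K/B)$. The larger of these two bounds proves (b).

For (c), take $v=\min\{\rho\pi^{-1/p}/4,\,1/(2\pi)\}$. Then $(\mathbb E_PW^p)^{1/p}\le2(1+v\pi^{1/p})\le\rho$. Also $v\pi=\min\{\rho\pi^{1-1/p}/4,\,1/2\}$, so (12) proves (c). ∎

### B.5 Auxiliary Lemmas

**Lemma 2.** *Let $\xi_1,\dots,\xi_T\ge-1$ be $Q$-martingale differences, and let $d\tilde Q=\prod_t(1+\xi_t)\,dQ$. Then $\mathrm{TV}(\tilde Q,Q)\le2C_D\,\mathbb E_Q(\sum_t\xi_t^2)^{1/2}$.*

*Proof.* Let $L_t=\prod_{s\le t}(1+\xi_s)$. Let $\sigma$ be the first time at which $L_t>2$, or $T$ if there is none. In both cases $(1-L_T)_+\le|L_\sigma-1|$, so
$$
\mathrm{TV}(\tilde Q,Q)=\mathbb E_Q(1-L_T)_+\le\mathbb E_Q|L_\sigma-1| .
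$$
The martingale $L_{t\wedge\sigma}-1$ has increments $L_{t-1}\xi_t\mathbf 1_{t\le\sigma}$, which are bounded in absolute value by $2|\xi_t|$. Apply Davis's inequality. ∎

**Lemma 3.** *Let $(G_t)_{t\le T}$ be a submartingale in $[0,1]$, and let $d_{t+1}=G_{t+1}-\mathbb E[G_{t+1}\mid\mathcal F_t]$. For every adapted process $(c_t)_{t<T}$ in $[0,1]$,*
$$
\mathbb E\Big(\sum_{t<T}c_t^2d_{t+1}^2\Big)^{1/2}\le2C_D\,\mathbb E\Big[\max_{t<T}c_t\cdot\max_{t\le T}G_t\Big].
$$

*Proof.* Write $G^*=\max_tG_t$. For $r\in(0,1)$, let $\sigma_r=\inf\{t<T:c_t>r\}$, and consider the martingale $M_n=\sum_{\sigma_r\le t<n}d_{t+1}$. For $n\ge\sigma_r$, we have $M_n=G_n-G_{\sigma_r}-\Pi_n$, where
$$
\Pi_n=\sum_{\sigma_r\le t<n}\big(\mathbb E[G_{t+1}\mid\mathcal F_t]-G_t\big)
$$
is nonnegative and nondecreasing. Moreover,
$$
\mathbb E\Pi_T=\mathbb E[G_T-G_{\sigma_r};\ \sigma_r<\infty]\le\mathbb E[G^*;\ \sigma_r<\infty].
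$$
So $\mathbb E\max_n|M_n|\le2\,\mathbb E[G^*;\sigma_r<\infty]$, and Davis's inequality gives
$$
\mathbb E\Big(\sum_{t\ge\sigma_r}d_{t+1}^2\Big)^{1/2}\le2C_D\,\mathbb E\big[G^*;\ \max_tc_t>r\big].
$$
Now $c_t\le\int_0^1\mathbf 1_{t\ge\sigma_r}\,dr$. Apply Minkowski's inequality and integrate the last display over $r$. ∎

**Lemma 4.** *Let $\bar U$ be the average of $n\ge R/2$ independent variables in $[B/R,B]$, and let $\mu=\mathbb E\bar U$. Then $\mathbb E(\mu/\bar U)^3\le C$.*

*Proof.* Put $x=\mu R/B$, so that $\mu/\bar U\le x$ always. By Chernoff's inequality, $\Pr(\bar U\le\mu/2)\le e^{-n\mu/(8B)}\le e^{-x/16}$. Hence the expectation is at most $8+x^3e^{-x/16}\le C$. ∎

**Lemma 5.** *Let $Z=(Z_1,\dots,Z_T)$ take finitely many values, and consider the chain $X_t=(Z_1,\dots,Z_t)$ with weight $w$. For every $K$, $N$ and $\delta>0$, there are a $T$-step masked flow model and a decoding map $\Phi$ on clean sequences with two properties. The map $\Phi$ sends the data law to the law of $Z$. With weight $w\circ\Phi$, the decoded output of TreeG-SC is within $\delta$ in total variation of its output on the original chain.*

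*Proof.* We use the secret sharing scheme of Shamir (1979). Take a large integer $n$, and code the values of each $Z_i$ in a prime field with more than $n$ elements. Let $n_i=\lceil(i-\frac12)n/T\rceil$. Given $Z$, draw independently for each $i$ a uniform polynomial of degree less than $n_i$ with constant term $Z_i$. The data sequence has $T$ blocks, and block $i$ lists the values of this polynomial at $1,\dots,n$. Any $n_i$ tokens of block $i$ determine $Z_i$. Fewer tokens are uniform and independent of $Z$ and of the other blocks. Let $\Phi$ decode all the blocks.

Call a state at time $t$ *regular* if the number of visible tokens in each block is within $tn^{2/3}$ of $tn/T$. The initial state is regular. By Chebyshev's inequality, a candidate drawn from a regular state is regular with probability $1-o(1)$ as $n\to\infty$. So all $TK$ candidates in a run are regular with probability $1-o(1)$.

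For large $n$, a regular state at time $t$ shows at least $n_i$ tokens of block $i$ exactly when $i\le t$. It therefore determines $Z_1,\dots,Z_t$, and the conditional law of $Z$ given the state is its law given $Z_1,\dots,Z_t$. Masks are independent of the data. Hence, conditionally on regularity, the decoded candidates and their values have the same joint law as in the original chain. The two runs can thus be coupled to agree with probability $1-o(1)$. ∎
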